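\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Nw}{\widetilde{N}}

\title{A Coupling Proof for the Success Probability of\\ Decoding (Partial) Unit Memory Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Puchinger, M\"uelich and Bossert for the probability of recovering a block of a (partial) unit memory code, in their model of the decoder and for i.i.d.\ error words. If each termination word is withheld from the decoder with a suitable probability, the main terms of the formulas become exact. The remainders are the probabilities that withholding causes a failure.
\end{abstract}

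\section{Introduction}

Unit memory (UM) codes \cite{Lee} and partial unit memory (PUM) codes \cite{Lauer} can be decoded by passing information between block decoders at neighboring positions \cite{DS}. For i.i.d.\ error words, Puchinger, M\"uelich and Bossert \cite[Theorems~1 and~2]{PMB} wrote the success probability at a given position as an explicit main term plus a non-negative remainder, which decays exponentially away from the ends of the sequence. Their proof, the only one we know, solves a forward and a backward recursion by induction. It then inserts the solutions into a quadratic expression, expands, and estimates a remainder that has terms of both signs.

Here, both theorems are proved in the same model, and with explicit remainder bounds, by making the termination random. The main terms are then read off from two independent coin tosses. Each remainder is the probability of an event, which gives its sign and its size at once. The proof uses no recursion, series or expansion.

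The ingredients have precedents. The decoder follows the same threshold rule as the zero-temperature random-field Ising chain. In particular, the PUM main term is the case $z=2$ of Equations~(7) and~(8) of Dhar, Shukla and Sethna \cite{DSS}, who obtain it as the limit of a recursion and credit the solution of the chain to earlier work of Shukla. Skipping to the first site that does not merely follow its neighbor is used for that model in \cite{HPT}. Our Lemma~\ref{lem:scan} is a stopping-set argument in the spirit of \cite{Di}, and coupling a process with a stationary version is a classical technique \cite{Lindvall}. Our contribution is to apply this coupling to the termination of the code.

\section{(Partial) Unit Memory Codes}

The setting is that of \cite{PMB}. Take matrices $\ve G_0^*,\ve G_1^*\in\F^{k_1\times n}$ and $\ve G_0^\diamond\in\F^{(k-k_1)\times n}$ that together generate a code $\C_\alpha$ of dimension $k+k_1$. Omitting $\ve G_1^*$, omitting $\ve G_0^*$, or omitting both gives the subcodes $\C_0$, $\C_1$ and $\C_{01}$, respectively.

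\subsection{Encoding}

Information words are split as $\ve i_t=(\ve i_t^*,\ve i_t^\diamond)\in\F^{k_1}\times\F^{k-k_1}$. The \emph{termination words} $\ve i_0=\ve i_L=\ve 0$ are known to the receiver. The transmitted blocks are
\[
\ve c_t=\ve i_t^*\ve G_0^*+\ve i_t^\diamond\ve G_0^\diamond+\ve i_{t-1}^*\ve G_1^*,\qquad t=1,\dots,L.
\]
This is a PUM code if $k_1<k$ and a UM code if $k_1=k$.

\subsection{Decoding}

The receiver sees $\ve c_t+\ve e_t$. Let $X_t$ be the weight of $\ve e_t$ in the chosen metric. The codes $\C_\alpha,\C_0,\C_1,\C_{01}$ have decoders of radii $\tau_\alpha<\tau_0=\tau_1<\tau_{01}$. A known neighbor of block $t$ reveals one summand of $\ve c_t$, which can be subtracted. Blocks are therefore \emph{found} as follows \cite{DS}.
\begin{enumerate}
\item Decoding in $\C_\alpha$ finds every block with $X_t\le\tau_\alpha$.
\item A forward pass in $\C_0$ finds block $t$ from block $t-1$ if $X_t\le\tau_0$.
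\item A backward pass in $\C_1$ finds block $t$ from block $t+1$ if $X_t\le\tau_0$.
\item Decoding in $\C_{01}$ finds block $t$ from both neighbors if $X_t\le\tau_{01}$.
\end{enumerate}
The termination words act as two \emph{virtual blocks} $0$ and $L+1$, which count as found from the start. As in the analysis in \cite{PMB}, these rules define success. A chance recovery from an incorrect candidate for a neighbor is not counted.

\section{A Short Derivation of the Success Probability}\label{sec:main}

Let the error words be i.i.d.\ with any distribution. Define the \emph{demand} $D_t$ as the number of the radii $\tau_\alpha,\tau_0,\tau_{01}$ that $X_t$ exceeds. It is the number of found neighbors that block $t$ needs. The probabilities of $D_t=0,1,2,3$ are denoted by $p_a,p_b,p_c,p_d$, and the virtual blocks have demand $0$. We assume $p_b<1$, without which the formulas of \cite{PMB} are undefined, and put
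\[
A:=\Prob(D_1=0\mid D_1\neq1)=\frac{p_a}{1-p_b}.
\]

From a point $x$ with $0<x<L+1$, \emph{scan} the blocks strictly to its left, nearest first, and stop at the first demand other than $1$. Do the same on the right. Let $N_x\in\{0,1,2\}$ be the number of scans that stop at demand $0$.

\begin{lemma}\label{lem:scan}
Let $1\le t\le L$. Block $t$ is found if and only if $D_t\le N_t$. At least one of the blocks $t,t+1$ is found if and only if $1\le N_{t+1/2}$.
\end{lemma}

\begin{proof}
Decoding spreads from a block of demand $0$ through any run of $1$'s, so both conditions are sufficient. A block of demand $3$ is never found. In every other case where a condition fails, the blocks in question lie in an interval with demands
\[
{\ge}2,\ 1,\ \dots,\ 1,\ {\ge}2\qquad\text{(possibly without $1$'s)}.
\]
Each block of this interval needs a neighbor inside it, so none can be found first.
\end{proof}

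Now toss an independent coin for each virtual block. With probability $A$ keep the block, and otherwise \emph{withhold} it by raising its demand to $3$. Let $\Nw_x$ be the value of $N_x$ after this change. Clearly $\Nw_x\le N_x$.

\begin{lemma}\label{lem:coins}
$\Nw_x$ is binomially distributed with parameters $2$ and $A$. If $m$ transmitted blocks lie to the left of $x$ and $m'$ to its right, then (with $0^0=1$)
\[
\Prob(\Nw_x<N_x)\le(1-A)\big(p_b^{m}+p_b^{m'}\big).
\]
\end{lemma}

\begin{proof}
Given the position at which a scan stops, the demand there is $0$ with probability $A$. For a transmitted block this is the definition of $A$, and for a virtual block it is the bias of the coin. The two scans read disjoint sets of blocks, so they are independent. Finally, $\Nw_x<N_x$ requires that, on one side, all transmitted blocks have demand $1$ and the virtual block is withheld.
\end{proof}

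\subsection{Partial Unit Memory Codes ($k_1<k$)}

For PUM codes, the success probability $P_t$ for the word $\ve i_t$ is the probability that block $t$ is found.

\begin{theorem}[{cf.\ \cite[Theorem~1]{PMB}}]\label{thm:pum}
For i.i.d.\ error words with $p_b<1$ and every $t=1,\dots,L$,
\[
P_t=p_a+\frac{p_a}{(1-p_b)^2}\big[p_b(2-p_a-2p_b)+p_ap_c\big]+\varepsilon(t,L),
\]
where $0\le\varepsilon(t,L)\le(1-A)\big(p_b^{t-1}+p_b^{L-t}\big)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scan},
\[
P_t=\Prob(D_t\le\Nw_t)+\Prob(\Nw_t<D_t\le N_t).
\]
The scans do not read $D_t$, so $\Nw_t$ is independent of it. By Lemma~\ref{lem:coins}, the first term equals $p_a+p_bA(2-A)+p_cA^2$, which is the stated main term, and the second obeys the stated bound.
\end{proof}

For a fixed channel, this gives the estimate $\varepsilon(t,L)\in O(\max\{p_b^t,p_b^{L-t}\})$ of \cite{PMB}, where a factor $1/p_b$ is likewise absorbed into the constant. (If $p_b=0$, our bound is at most $p_b^{L-t}$ for all $t\ge2$.)

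\subsection{Unit Memory Codes ($k_1=k$)}

For UM codes, each of the blocks $t$ and $t+1$ determines $\ve i_t$, so $P_t$ is the probability that at least one of them is found. Since $\C_{01}=\{\ve 0\}$, one sets $\tau_{01}=\infty$. Then $p_d=0$ and $1-A=p_c/(1-p_b)$.

\begin{theorem}[{cf.\ \cite[Theorem~2]{PMB}}]\label{thm:um}
For i.i.d.\ error words with $p_b<1$ and every $t=1,\dots,L$,
\[
P_t=1-\Big(\frac{p_c}{1-p_b}\Big)^2+\delta(t,L),
\]
where $0\le\delta(t,L)\le(1-A)\big(p_b^{t}+p_b^{L-t}\big)$.
\end{theorem}

\begin{proof}
With $x=t+\tfrac12$, Lemma~\ref{lem:scan} gives $P_t=\Prob(1\le\Nw_x)+\Prob(\Nw_x<1\le N_x)$. By Lemma~\ref{lem:coins}, the first term is $1-(1-A)^2$ and the second obeys the stated bound.
\end{proof}

\section{Applications}

The proofs of the two theorems are now complete. The scans also give quick access to the uses made of them in \cite{PMB}.

\subsection{Exact Values for Code Design}

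Without withholding, a scan with $m$ transmitted blocks ahead stops at one of them with probability $1-p_b^m$. It thus stops at a demand of at least $2$ with probability $u_m:=(1-A)(1-p_b^m)$. Lemma~\ref{lem:scan} yields
\begin{align*}
P_t&=p_a+p_b(1-u_{t-1}u_{L-t})+p_c(1-u_{t-1})(1-u_{L-t})&&\text{(PUM)},\\
P_t&=1-u_t\,u_{L-t}&&\text{(UM)}.
\end{align*}
So the exact values for finite $L$, which the recursions in \cite{PMB} provide, are available here as well.

\subsection{Comparison with Independent Block Codes}

A block code with decoding radius $\tau_0$, used separately on each information word, fails with probability $q:=p_c+p_d$. The next statement recovers \cite[Theorems~3 and~4]{PMB}.

\begin{theorem}
Let the i.i.d.\ weights $X_t$ be binomial with parameters $n$ and $p>0$. Fix $n$ and integer radii with $0\le\tau_\alpha<\tau_0<\min\{n,\tau_{01}\}$, allowing $\tau_{01}=\infty$. For both PUM and UM codes, $(1-P_t)/q\to0$ as $p\to0$, uniformly in $t$ and $L$. In particular, $P_t>1-q$ for all sufficiently small $p$.
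\end{theorem}

\begin{proof}
As $p\to0$, we have $p_a\to1$, so $q\to0$ and $1-A=q/(1-p_b)=O(q)$. For UM codes, $1-P_t\le(1-A)^2=o(q)$. For PUM codes, a failure requires either $D_t=3$, or both $D_t\ge1$ and $\Nw_t<2$. Hence
\[
1-P_t\le p_d+2(1-p_a)(1-A).
\]
The second term is $o(q)$. So is the first, since $p_d=O(p^{\tau_0+2})$ and $q\ge p^{\tau_0+1}$.
\end{proof}

\section{Conclusion}

For i.i.d.\ error words, the main terms in \cite{PMB} are the exact success probabilities, at every position and every length, of a decoder that receives each termination word with probability $A$. The remainders measure the gain from always receiving both. Lemma~\ref{lem:scan} holds for every error pattern, so it may also be useful for channels with memory, which we have not treated.

\end{document}
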